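# A short convergence proof for a gradient projection augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract** Colombo and Sagratella proposed an augmented Lagrangian method, with one gradient projection step per iteration, for feasible problems that have a convex objective with Lipschitz gradient, a compact convex constraint set and linear coupling constraints. Their main theorem says that limit points are solutions if the penalty parameter stays below a prescribed cap, and are ε-approximate solutions, with an explicit ε, if it reaches the cap. They treat the two cases by different arguments, one of which calls on the convergence theory of subgradient methods. We derive both cases from one inequality, with the same assumptions and the same ε. The proof uses no subdifferentials and no external convergence theorem. It also shows that the whole primal sequence converges in both cases.

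**Keywords** Convex optimization · Augmented Lagrangian methods · Gradient projection · Quasi-Fejér sequences

## 1 Introduction

An augmented Lagrangian method normally solves a subproblem between two updates of the multipliers. Colombo and Sagratella [5] replace this subproblem with a single gradient projection step, which is convenient for distributed computation. Their method keeps the multipliers in a box and caps the penalty parameter. Below the cap, the multipliers may be chosen freely in the box. At the cap, they follow the signs of the constraint residuals, and the stepsize decreases to zero.

The proof of their convergence theorem [5, Theorem 1], the only proof known to us, analyzes these two regimes as two algorithms: a smooth descent method and a subgradient method. We show that one analysis suffices. The augmented Lagrangian always lies below the merit function used in [5] for the second regime, taken with the same penalty parameter. In *either* regime, the gaps between the two functions at the iterates have a finite sum when weighted by the stepsizes. The usual gradient projection inequality then forces convergence to a minimizer of the merit function, and both assertions follow.

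The tools are classical. The one-step inequality is a special case of [2, Lemma 2.3]. The passage from summable errors to convergence is the quasi-Fejér argument [6,8], familiar from approximate subgradient methods [1,7]. Closest in spirit are [4] and [9]. The first analyzes a primal-dual method as an approximate subgradient method, and the second covers smooth and nonsmooth methods with one type of Fejér inequality. Our contribution is to observe that both regimes of [5] fit one such argument, which we give in full.

Section 2 states the problem and reviews the existing proof. Section 3 recalls the method and the theorem. Section 4 proves two elementary inequalities, Section 5 proves the theorem, and Section 6 concludes.

## 2 Motivation

Consider the problem

$$
\text{minimize } f(x)\quad \text{s.t.}\quad h(x)\triangleq Ax-b=0,\quad x\in X. \tag{1}
$$

We keep the assumptions of [5] throughout. The function $f:\mathbb R^n\to\mathbb R$ is convex and has an $\overline L$-Lipschitz gradient, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, the set $X$ is convex and compact, and the feasible set $S$ is nonempty. The product structure of $X$, which serves in [5] to distribute the computation, is not needed.

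We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathscr P_X$ for the projection onto $X$. The minimum and maximum of $f$ over $X$ are $f^{min}$ and $f^{max}$. A point $\bar x\in X$ is an *ε-approximate solution* if

$$
\|h(\bar x)\|\le\varepsilon\qquad\text{and}\qquad f(\bar x)\le f(y)\quad\forall\,y\in S.
$$

The augmented Lagrangian is

$$
\mathscr L_\rho(x,\mu)\triangleq f(x)+\mu^Th(x)+\frac\rho2\|h(x)\|^2 .
$$

It is convex in $x$, and its gradient in $x$ is Lipschitz with constant $\overline L+\rho\|A\|^2$.

When the penalty parameter stays below its cap $\widehat\rho$, the proof in [5] passes through feasibility, convergence of the objective values, vanishing of the steps and stationarity, and ends with a contradiction. When the cap is reached, it computes subgradients of a merit function, invokes a convergence theorem for the subgradient method, and estimates the minimizers of that function.

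Two steps of that proof also need a further argument. Here and elsewhere we refer to the authors' manuscript of [5].

(i) Convergence of $\{f(x^k)\}$ is inferred from boundedness and $\lim_k\,(f(x^{k+1})-f(x^k))\le0$. These properties alone do not suffice, as the sequence $\sin\sqrt k$ shows.

(ii) The comparison of function values in [5, Proposition 3] gives $\|h(\bar x)\|^2\le 2(f^{max}-f^{min})/\widehat\rho$, while the theorem asserts this bound without the factor 2.

The theorem is nevertheless true as stated, and the proof below uses neither step.

## 3 The gradient projection augmented Lagrangian method

The following is [5, Algorithm 2]. As is implicit there, $\overline L$ and $A$ are not both zero, so that the stepsizes are defined.

**Algorithm 1**

*Data:* $\widehat\rho,\widehat\mu,\gamma,\delta>0$, $\ \tau\in(0,1)$, $\ x^0\in X$, $\ \mu^0\in M\triangleq[-\widehat\mu,\widehat\mu]^m$, $\ \rho_0\in(0,\widehat\rho)$, and a counter $\widehat k=0$.

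For $k=0,1,\dots$:

1. Set $\alpha_k=1\big/\big(\overline L+\rho_k\|A\|^2+\gamma(k-\widehat k)\big)$.
2. Set $x^{k+1}=\mathscr P_X\big[x^k-\alpha_k\nabla_x\mathscr L_{\rho_k}(x^k,\mu^k)\big]$.
3. If $\rho_k<\widehat\rho$, choose any $\mu^{k+1}\in M$ and increase $\widehat k$ by one. Otherwise, for each $i$, set $\mu_i^{k+1}=-\widehat\mu$ if $h_i(x^{k+1})<0$ and $\mu_i^{k+1}=\widehat\mu$ if $h_i(x^{k+1})\ge0$.
4. If $\|h(x^{k+1})\|>\tau\|h(x^k)\|$, choose any $\rho_{k+1}\in[\min\{\rho_k+\delta,\widehat\rho\},\widehat\rho\,]$. Otherwise set $\rho_{k+1}=\rho_k$.

**Theorem 1** (Colombo and Sagratella [5]) *Under the assumptions of Section 2, let $(\bar x,\bar\mu,\bar\rho)$ be a limit point of a sequence $\{(x^k,\mu^k,\rho_k)\}$ produced by Algorithm 1.*

1. *If $\bar\rho<\widehat\rho$, then $\bar x$ solves Problem (1).*
2. *If not, then $\bar\rho=\widehat\rho$, and $\bar x$ is an ε-approximate solution for*

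$$
\varepsilon=\min\left\{\frac{f^{max}-f^{min}}{\widehat\mu},\ \sqrt{\frac{f^{max}-f^{min}}{\widehat\rho}}\right\}.
$$

We prove the theorem in Section 5, after two preliminary inequalities.

## 4 Technical results

The first inequality describes one gradient projection step.

**Proposition 1** *Let $\alpha>0$, let $F$ be convex with a $(1/\alpha)$-Lipschitz gradient, and let $x^+=\mathscr P_X[x-\alpha\nabla F(x)]$ with $x\in X$. Then*

$$
2\alpha\big(F(x^+)-F(z)\big)\le\|x-z\|^2-\|x^+-z\|^2\qquad\forall\,z\in X.
$$

**Proof** Put $g=\nabla F(x)$. The descent lemma, convexity and the characterization of the projection (see e.g. [3]) give, respectively,

$$
\begin{aligned}
F(x^+)&\le F(x)+g^T(x^+-x)+\tfrac1{2\alpha}\|x-x^+\|^2,\\
F(x)&\le F(z)+g^T(x-z),\\
g^T(x^+-z)&\le\tfrac1\alpha(x-x^+)^T(x^+-z).
\end{aligned}
$$

Adding these and multiplying by $2\alpha$, we obtain

$$
2\alpha\big(F(x^+)-F(z)\big)\le\|x-x^+\|^2+2(x-x^+)^T(x^+-z)=\|x-z\|^2-\|x^+-z\|^2.\qquad\square
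$$

The second is a first-order optimality condition for the merit function of [5],

$$
\phi_\rho(x)\triangleq f(x)+\widehat\mu\|h(x)\|_1+\frac\rho2\|h(x)\|^2 .
$$

**Proposition 2** *If $\rho>0$ and $\bar x$ minimizes $\phi_\rho$ over $X$, then*

$$
\widehat\mu\|h(\bar x)\|_1+\rho\|h(\bar x)\|^2\le f(y)-f(\bar x)\qquad\forall\,y\in S. \tag{2}
$$

**Proof** For $t\in[0,1]$, the point $x_t=(1-t)\bar x+ty$ lies in $X$ and satisfies $h(x_t)=(1-t)h(\bar x)$. By convexity of $f$,

$$
\phi_\rho(\bar x)\le\phi_\rho(x_t)\le(1-t)f(\bar x)+tf(y)+(1-t)\widehat\mu\|h(\bar x)\|_1+(1-t)^2\frac\rho2\|h(\bar x)\|^2 .
$$

Equality holds at $t=0$, so the right-hand side has a nonnegative derivative there. This is (2). □

## 5 Proof of Theorem 1

**Proof** Each change of $\rho_k$ either raises it by at least $\delta$ or brings it to the cap $\widehat\rho$, where it stays. Hence there is a $K$ such that $\rho_k=\bar\rho\le\widehat\rho$ for all $k\ge K$. We consider only indices $k>K$ and write $\phi=\phi_{\bar\rho}$. In step 1 we have $0\le k-\widehat k\le k$, so

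$$
1/\alpha_k\ge\overline L+\bar\rho\|A\|^2\qquad\text{and}\qquad\sum_k\alpha_k=\infty .
$$

Since $\mu^k\in M$, we have $\mathscr L_{\bar\rho}(\cdot,\mu^k)\le\phi$. Denote the gap at the new iterate by

$$
e_k\triangleq\phi(x^{k+1})-\mathscr L_{\bar\rho}(x^{k+1},\mu^k)=\widehat\mu\|h(x^{k+1})\|_1-(\mu^k)^Th(x^{k+1})\ge0 .
$$

Proposition 1 with $F=\mathscr L_{\bar\rho}(\cdot,\mu^k)$ then gives

$$
2\alpha_k\big(\phi(x^{k+1})-\phi(z)\big)\le\|x^k-z\|^2-\|x^{k+1}-z\|^2+2\alpha_ke_k\qquad\forall\,z\in X. \tag{3}
$$

*The errors $\alpha_ke_k$ are summable.* If $\bar\rho<\widehat\rho$, then $\|h(x^{k+1})\|\le\tau\|h(x^k)\|$, since otherwise step 4 would increase $\rho_k$. Thus $\|h(x^k)\|=O(\tau^k)$, and in particular $h(\bar x)=0$. Moreover,

$$
\alpha_ke_k\le2\alpha_0\widehat\mu\|h(x^{k+1})\|_1=O(\tau^k).
$$

If $\bar\rho=\widehat\rho$, then step 3 gives $(\mu^k)^Th(x^k)=\widehat\mu\|h(x^k)\|_1$, whence

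$$
e_k\le2\widehat\mu\|h(x^{k+1})-h(x^k)\|_1=O(\alpha_k).
$$

The last estimate holds because $\|x^{k+1}-x^k\|\le\alpha_k\|\nabla_x\mathscr L_{\bar\rho}(x^k,\mu^k)\|$, by nonexpansiveness of $\mathscr P_X$, and this gradient is bounded on the compact set $X\times M$. The counter $\widehat k$ is now constant, so $\alpha_k=O(1/k)$ and $\alpha_ke_k=O(1/k^2)$.

*The iterates converge to a minimizer of $\phi$.* Let $z$ be any minimizer of $\phi$ over the compact set $X$, and put

$$
V_k(z)\triangleq\|x^k-z\|^2+2\sum_{j\ge k}\alpha_je_j .
$$

Then (3) reads

$$
0\le2\alpha_k\big(\phi(x^{k+1})-\phi(z)\big)\le V_k(z)-V_{k+1}(z). \tag{4}
$$

The right-hand sides have a finite sum, while $\sum_k\alpha_k=\infty$. Therefore $\liminf_k\phi(x^k)=\phi(z)$, and by compactness a subsequence of $\{x^k\}$ converges to a minimizer $z^\star$. By (4) with $z=z^\star$, the sequence $\{V_k(z^\star)\}$ is nonincreasing. It tends to zero along that subsequence, and hence as a whole. Thus $x^k\to z^\star$ and $\bar x=z^\star$.

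*Conclusion.* Proposition 2 now gives $f(\bar x)\le f(y)$ for all $y\in S$, and

$$
\widehat\mu\|h(\bar x)\|+\bar\rho\|h(\bar x)\|^2\le f^{max}-f^{min}, \tag{5}
$$

where we used $\|\cdot\|\le\|\cdot\|_1$. If $\bar\rho<\widehat\rho$, we have seen that $h(\bar x)=0$, so $\bar x$ is a solution. If $\bar\rho=\widehat\rho$, keeping either term on the left of (5) gives $\|h(\bar x)\|\le\varepsilon$. □

The proof shows, under the same assumptions, that the whole sequence $\{x^k\}$ converges to a minimizer of $\phi_{\bar\rho}$ over $X$. For $\bar\rho=\widehat\rho$ this also follows from the subgradient interpretation in [5]. For $\bar\rho<\widehat\rho$ it goes beyond the statement given there. The next example shows that the constants in ε cannot be reduced.

**Example 1** Take $X=[0,1]$, $h(x)=x$ and $f(x)=-(\widehat\mu+\widehat\rho)x$. On $X$ we have $\phi_{\bar\rho}(x)=-\widehat\rho x+\bar\rho x^2/2$, whose only minimizer is $1$ because $\bar\rho\le\widehat\rho$. Every run of Algorithm 1 therefore has $x^k\to\bar x=1$. This point is infeasible, so $\bar\rho=\widehat\rho$, and (5) holds with equality. Here $|h(\bar x)|=1$, while the two terms defining ε are $1+\widehat\rho/\widehat\mu$ and $\sqrt{1+\widehat\mu/\widehat\rho}$. Each can be made arbitrarily close to $1$ by the choice of $\widehat\mu/\widehat\rho$, so neither can be multiplied by an absolute constant smaller than one. □

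## 6 Conclusions

Both assertions of the theorem of Colombo and Sagratella follow from inequality (3) and the optimality condition (2). In the convergence argument, the two regimes differ only in why the errors are summable: the residuals decay geometrically below the cap, and the iterates move by $O(1/k)$ at the cap. The separate stationarity analysis, the subdifferential calculus and the appeal to a subgradient convergence theorem are no longer needed.

The same argument gives convergence to a minimizer of the merit function for other update rules, provided that $\rho_k$ is eventually constant, $\mu^k\in M$, $0<\alpha_k\le1/(\overline L+\rho_k\|A\|^2)$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_ke_k<\infty$. This may help in designing rules that take longer steps after the cap is reached.
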